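# Limits of Fast System Level Synthesis: Riccati Recursions beyond Ellipsoidal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ellipsoidal disturbances, the fast-SLS solver of Leeman et al. represents the optimal robust MPC controller by Riccati recursions with one scalar weight per constraint and disturbance time. This paper studies how far this structure extends to other origin-symmetric convex disturbance sets in $\mathbb R^n$. We compare the disturbance size tolerated by the best affine feedback with that tolerated under the best weights, in the worst case over plants. The ratio equals one if and only if the set is an ellipsoid. It never exceeds $(1+\sqrt n)/2$. For a box it is $\sqrt n/2+\mathcal O(1)$, as shown by over-actuated time-invariant plants with box constraints. For solvers of any type, we show that two-step problems with $n$ states and a vertex-described polytope encode all sparse linear feasibility problems, in a standard normal form, with order $n^2/\log^2 n$ variables.

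## 1. Introduction

Robust model predictive control (MPC) keeps a disturbed system within its constraints by planning a feedback law together with a trajectory. Disturbance feedback (Goulart et al., 2006) and system level synthesis (SLS) (Anderson et al., 2019) make this problem convex. The resulting programs are large, which has motivated structure-exploiting solvers (Goulart et al., 2008).

The fast-SLS algorithm (Leeman et al., 2024) treats ellipsoidal disturbances. It converts constraint multipliers into weights and then computes the controller from $N$ Riccati recursions, at a cost of $\mathcal O(N^2(n_x^3+n_u^3))$ per iteration. Fang and Chou (2026) parallelize the same recursions on a GPU, again for ellipsoids.

Many SLS formulations use boxes or other polytopes instead (Chen et al., 2024; Sieber et al., 2024), and Leeman et al. anticipate an extension of their algorithm to this case. The immediate option is to enclose the set in an ellipsoid. For a symmetric set in $\mathbb R^n$, this loses at most a factor $\sqrt n$ in tolerable disturbance size (John, 1948). A more ambitious option is to keep the recursions, evaluate the tightenings exactly, and design a new weight update. To our knowledge, neither a better guarantee nor a lower bound was known for this option.

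Related questions have been studied elsewhere. Weight selection traces out the Pareto frontier of quadratic criteria (Boyd and Barratt, 1991). In dimension at least three, only Euclidean norms guarantee a Chebyshev center in the convex hull of the data (Klee, 1960; Garkavi, 1964). Durham (1993) compares linear with nonlinear control allocation, and Goranci et al. (2024) route many commodities in a graph by weighted least squares. Here, two classes of linear controllers are compared for a prescribed disturbance set.

#### Contribution

We bound what *any* choice of weights can achieve (Section 3), using the worst-case loss defined in Section 2.

- If the disturbance set is within a factor $d$ of an ellipsoid, the loss is at most $(1+d)/2$. This existence result improves on the factor $d$ of an enclosing ellipsoid.
- For a box, the loss is at least $\sqrt n/2-20$, so the guarantee is sharp up to an additive constant. The example has $n2^n$ inputs. For $n=16,64,256,\dots$, an example with $n^3$ inputs gives $(\sqrt n-2)/4$.
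- Ellipsoids are the only symmetric convex bodies without loss.

These lower bounds are unconditional, and they apply to solvers that return the output of the Riccati recursions. Section 3.5 adds a reduction from sparse linear programming that applies to all solvers. Section 4 gives an example with three states and one input.

#### Notation

We write $\mathcal B$ for the Euclidean unit ball, $e_l$ for the unit vectors and $\mathbf 1$ for the vector of ones. Throughout, $\mathcal W=-\mathcal W\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. Its gauge is $\|\cdot\|_{\mathcal W}$ and its support function is $h_{\mathcal W}(r)=\max_{w\in\mathcal W}r^\top w$. The Banach–Mazur distance $d(\mathcal W)$ is the least $d$ such that $T\mathcal B\subseteq\mathcal W\subseteq d\,T\mathcal B$ for some matrix $T$. John's theorem gives $d(\mathcal W)\le\sqrt n$.

## 2. Problem setup & System Level Synthesis

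Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad w_k\in\mathcal W,$$
with $x_k\in\mathbb R^n$ and invertible $E_k$. The constraints are $g_{k,i}^\top(x_k,u_k)+b_{k,i}\le0$ for $k\le N$, with no input at $k=N$.

The feedback $u_k=v_k+\sum_{j<k}\Phi^u_{k,j}w_j$ gives $x_k=z_k+\sum_{j<k}\Phi^x_{k,j}w_j$, where $(z,v)$ is the nominal trajectory and
$$\Phi^x_{j+1,j}=E_j,\qquad \Phi^x_{k+1,j}=A_k\Phi^x_{k,j}+B_k\Phi^u_{k,j}.\tag{1}$$
We call a solution of (1) a *response* and stack $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j})$. The constraints hold for all disturbances exactly when
$$\sum_{j<k}h_{\mathcal W}(\Phi_{k,j}^\top g_{k,i})+g_{k,i}^\top(z_k,v_k)+b_{k,i}\le0\quad\text{for all }k,i.\tag{2}$$

Given weights $\eta\ge0$, the controller step of fast-SLS solves
$$\min_{\Phi}\ H_0(\Phi)+\sum_{k,j,i}\eta_{k,j,i}\|\Phi_{k,j}^\top g_{k,i}\|_2^2\quad\text{s.t. (1)},\tag{3}$$
where, for given $\bar Q,\bar R,\bar P\succ0$,
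$$H_0(\Phi)=\sum_j\Big(\|\bar P^{1/2}\Phi^x_{N,j}\|_F^2+\sum_{j<k<N}\big(\|\bar Q^{1/2}\Phi^x_{k,j}\|_F^2+\|\bar R^{1/2}\Phi^u_{k,j}\|_F^2\big)\Big).$$

**Proposition 1** (Leeman et al., 2024, Sec. 3.4). *Problem (3) has a unique minimizer $\Phi(\eta)$. It satisfies $\Phi^u_{k,j}=K_{k,j}\Phi^x_{k,j}$, where, for each $j$, the $K_{k,j}$ are the LQR gains for the stage weights $\operatorname{diag}(\bar Q,\bar R)+\sum_i\eta_{k,j,i}g_{k,i}g_{k,i}^\top$ and the terminal weight $\bar P+\sum_i\eta_{N,j,i}g_{N,i}g_{N,i}^\top$.*

We call $\Phi(\eta)$ a *Riccati response*. The gains do not depend on $E_j$, so changing the ellipsoid used inside the solver does not enlarge this family of controllers.

For an instance with all $b_{k,i}<0$, define
$$\gamma(\Phi)=\max_{k,i}\frac1{|b_{k,i}|}\sum_{j<k}h_{\mathcal W}(\Phi_{k,j}^\top g_{k,i}).$$
Along the zero nominal trajectory, $\Phi$ tolerates the set $\lambda\mathcal W$ exactly when $\lambda\gamma(\Phi)\le1$. If the constraints are symmetric, as in all our examples, no other nominal trajectory does better.

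The *loss* $\rho(\mathcal W)$ is the least $\rho$ such that
$$\inf_{\eta\ge0}\gamma(\Phi(\eta))\le\rho\,\inf_\Phi\gamma(\Phi)$$
for all such instances, with any horizon and any number of inputs and constraints.

## 3. Limits of Riccati-based controller optimization

We first bound the loss from above. We then introduce one family of plants, which yields both the lower bound for boxes and the characterization of ellipsoids.

### 3.1 A guarantee for every disturbance set

The following result bounds each term of (2) separately, so it also applies along nonzero nominal trajectories.

**Theorem 2.** *Let $d=d(\mathcal W)$. For every instance, every response $\Phi^\star$ and every $\delta>0$, there are weights $\eta\ge0$ such that*
$$h_{\mathcal W}\big(\Phi_{k,j}(\eta)^\top g_{k,i}\big)\le\frac{1+d}2\,h_{\mathcal W}\big(\Phi_{k,j}^{\star\top}g_{k,i}\big)+\delta\quad\text{for all }k,j,i.$$
*In particular, $\rho(\mathcal W)\le(1+d)/2\le(1+\sqrt n)/2$.*

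*Proof.* Choose $T$ with $\|T^\top r\|_2\le h_{\mathcal W}(r)\le d\|T^\top r\|_2$ for all $r$. Write $\Phi=\Phi(\eta)$. For $\iota=(k,j,i)$, put
$$r_\iota=T^\top\Phi_{k,j}^\top g_{k,i},\qquad r^\star_\iota=T^\top\Phi_{k,j}^{\star\top}g_{k,i},$$
$$f_\iota(\eta)=\|2r_\iota-r^\star_\iota\|_2^2-\|r^\star_\iota\|_2^2=4r_\iota^\top(r_\iota-r_\iota^\star).$$
The map $f$ is continuous, since (3) is a strictly convex quadratic problem whose data depend continuously on $\eta$.

The blocks $(\Phi^\star_{k,j}-\Phi_{k,j})TT^\top$ satisfy (1) with $E_j=0$. The derivative of the cost (3) in this direction therefore vanishes. With $\langle\cdot,\cdot\rangle_0$ denoting the inner product of $H_0$, this reads
$$\eta^\top f(\eta)=4\langle\Phi T,(\Phi^\star-\Phi)T\rangle_0\le H_0(\Phi^\star T)=:C.\tag{4}$$
Here we used $4\langle a,b-a\rangle\le\langle b,b\rangle$.

Next we apply the fixed-point argument of Hartman and Stampacchia (1966). Fix $M>0$, and let $\Pi$ be the Euclidean projection onto the simplex $\{\eta\ge0:\mathbf 1^\top\eta=M\}$. By Brouwer's theorem, the map $\eta\mapsto\Pi(\eta+f(\eta))$ has a fixed point. At this point, $(\eta'-\eta)^\top f(\eta)\le0$ for all $\eta'$ in the simplex. Taking $\eta'=Me_\iota$ and using (4) gives $f_\iota(\eta)\le C/M$ for every $\iota$.

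Finally, $\Phi=\frac12\Phi^\star+\frac12(2\Phi-\Phi^\star)$ implies
$$h_{\mathcal W}(\Phi_{k,j}^\top g_{k,i})\le\tfrac12h_{\mathcal W}(\Phi_{k,j}^{\star\top}g_{k,i})+\tfrac d2\Big(\|r^\star_\iota\|_2+\sqrt{C/M}\Big).$$
Since $\|r^\star_\iota\|_2\le h_{\mathcal W}(\Phi_{k,j}^{\star\top}g_{k,i})$, the claim follows for large $M$. ∎

**Remark 3.1.** The constant $(1+\sqrt n)/2$ also appears in the known inequality $\|r\|_1\|r\|_\infty\le\frac{1+\sqrt n}2\|r\|_2^2$. Its extremal vectors have one large entry and otherwise entries of equal magnitude. The actuator directions in Section 3.3 have this shape.

### 3.2 A family of test plants

Let $a_i,r_i^\star\in\mathbb R^n$ and $p_i>0$, $i=1,\dots,m$, satisfy
$$\sum_ip_i\,a_ir_i^{\star\top}=I,\qquad h_{\mathcal W}(r_i^\star)\le1.\tag{5}$$
For $\alpha>0$ and any horizon $N\ge2$, consider the time-invariant instance
$$x_{k+1}=\alpha\Big(x_k-\sum_ip_ia_iu_{k,i}\Big)+w_k,\qquad|u_{k,i}|\le1,\quad|x_{k,l}|\le h_{\mathcal W}(e_l),\tag{6}$$
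where $\bar Q,\bar R,\bar P$ are identity matrices.

**Lemma 3.** *Instance (6) has $\min_\Phi\gamma(\Phi)=1$. For every $\eta\ge0$, with $\gamma=\gamma(\Phi(\eta))$, there are a symmetric $L\succ0$ and scalars $t_i>0$ such that the vectors $r_i=t_iLa_i$ satisfy*
$$h_{\mathcal W}(r_i)\le\gamma,\qquad\Big\|I-\sum_ip_ia_ir_i^\top\Big\|_2\le\frac{c_{\mathcal W}\gamma}\alpha.\tag{7}$$
*The constant $c_{\mathcal W}$ depends only on $\mathcal W$.*

*Proof.* The feedback $u_{k,i}=r_i^{\star\top}x_k$ gives $x_{k+1}=w_k$, and hence $\gamma\le1$. The state constraints at $k=1$ force $\gamma\ge1$ for every response.

Let $B=[p_1a_1,\dots,p_ma_m]$. All stage weights in Proposition 1 are diagonal. Thus $K_{1,0}x$ minimizes $u^\top Du+(x-Bu)^\top S(x-Bu)$, where $D\succ0$ is diagonal and $S\succ0$ is $\alpha^2$ times the cost-to-go matrix. It follows that
$$K_{1,0}=(D+B^\top SB)^{-1}B^\top S=D^{-1}B^\top L,\qquad L:=(S^{-1}+BD^{-1}B^\top)^{-1}.$$
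The rows of $K_{1,0}$ are $r_i^\top$, with $t_i=p_i/D_{ii}$.

We have $\Phi^u_{1,0}=K_{1,0}$ and $\Phi^x_{2,0}=\alpha(I-BK_{1,0})$. The input constraints at $k=1$ give the first bound in (7). The state constraints at $k=2$ give the second, by equivalence of norms. ∎

**Remark 3.2.** The proof uses no property of $S$ other than $S\succ0$. The lower bounds below therefore persist if the solver may also choose arbitrary positive definite state weights, provided the input weights remain diagonal and there are no cross terms.

### 3.3 Box disturbances

For $\mathcal W=[-1,1]^n$, we have $h_{\mathcal W}=\|\cdot\|_1$, which favors sparse feedback rows. We choose actuators for which sparse rows $r_i^\star$ exist, but no positive definite $L$ makes many of the vectors $La_i$ sparse. The next lemma provides the required estimate, uniformly in $L$.

**Lemma 4.** *Let $L\succeq I$ be symmetric, let $c\in\mathbb R^n$, and put $y(\sigma)=\|c+L\sigma\|_1$ for $\sigma\in\{\pm1\}^n$.*

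*(a) If $\sigma$ and $\sigma'$ differ in $q$ coordinates, then $y(\sigma)+y(\sigma')\ge2q$.*

*(b) For uniformly distributed $\sigma$ and $\tau>0$, we have $\Pr[y(\sigma)\le n-\tau]\le e^{-\tau^2/(2n)}$.*

*Proof.* Part (a) follows from
$$4q\le(\sigma-\sigma')^\top L(\sigma-\sigma')\le2\|L(\sigma-\sigma')\|_1\le2\big(y(\sigma)+y(\sigma')\big).$$

For (b), suppose that $\mathcal A=\{\sigma:y(\sigma)\le n-\tau\}$ is nonempty. By (a), its Hamming diameter is at most $n-\tau$. The Hamming distance $\varphi$ to $\mathcal A$ is therefore zero on $\mathcal A$ and at least $\tau$ on $-\mathcal A$. On one of these two equally likely sets, $\varphi$ deviates from its mean by at least $\tau/2$ in a fixed direction.

Changing one coordinate changes $\varphi$ by at most one. For such a function, a one-sided deviation of size $\delta$ has probability at most $e^{-2\delta^2/n}$ (McDiarmid, 1989). Take $\delta=\tau/2$. ∎

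**Theorem 5.** *Let $\mathcal W=[-1,1]^n$. There is a time-invariant plant with $n2^n$ inputs and constraints $\|x\|_\infty\le1$, $\|u\|_\infty\le1$, such that for every $N\ge2$, $\min_\Phi\gamma(\Phi)=1$ and*
$$\gamma(\Phi(\eta))\ge\ell(n):=\frac n{2\sqrt n+10+2n^2e^{-n/8}}\qquad\text{for all }\eta\ge0.$$
*Consequently,*
$$\frac{\sqrt n}2-20\le\rho([-1,1]^n)\le\frac{\sqrt n+1}2.$$
*If $n\ge16$ is a power of four, a plant of the same type with $n^3$ inputs has $\gamma(\Phi(\eta))\ge(\sqrt n-2)/4$ for all $\eta\ge0$.*

*Proof.* Let $\mathcal S\subseteq\{\pm1\}^n$ satisfy $\mathbb E\sigma=0$ and $\mathbb E\sigma\sigma^\top=I$, where $\mathbb E$ averages over $\mathcal S$. Index the inputs by $(l,\sigma)\in\{1,\dots,n\}\times\mathcal S$, and set
$$a=e_l+\sigma/\sqrt n,\qquad r^\star=e_l,\qquad p=1/|\mathcal S|.$$
Then (5) holds, and we use the plant (6).

Fix $\eta$. We may assume $\gamma\le n$, since otherwise both bounds hold. Rescale $L$ and the $t_i$ in Lemma 3 so that the smallest eigenvalue of $L$ is one, and let $\zeta$ be a corresponding unit eigenvector. Then $\zeta^\top r=t\,\zeta^\top a$, and (7) gives
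$$1-\varepsilon\le\sum_l\mathbb E\big[t\,(\zeta^\top a)^2\big],\qquad\varepsilon:=c_{\mathcal W}n/\alpha.\tag{8}$$

For fixed $l$, put $y(\sigma)=\sqrt n\|La\|_1$. This is the function in Lemma 4 with $c=\sqrt nLe_l$. Since $\|r\|_2\le\|r\|_1\le\gamma$ and $\|a\|_2\le2$,
$$t\le\frac{\gamma\sqrt n}{y(\sigma)},\qquad t(\zeta^\top a)^2=(\zeta^\top r)(\zeta^\top a)\le2\gamma.\tag{9}$$
The moments $\mu_l:=\mathbb E(\zeta^\top a)^2=\zeta_l^2+1/n$ sum to $2$.

*The full cube.* Take $\mathcal S=\{\pm1\}^n$ and $Y=\max\{n-y(\sigma),0\}$. Lemma 4(b) gives
$$\mathbb EY^2\le\int_0^\infty2\tau e^{-\tau^2/(2n)}\,d\tau=2n,\qquad\Pr[Y>n/2]\le e^{-n/8}.$$
Moreover, $\mathbb E(\zeta^\top a)^4\le\zeta_l^4+6\zeta_l^2/n+3/n^2\le3\mu_l^2$. By Cauchy–Schwarz, $\mathbb E[Y(\zeta^\top a)^2]\le\sqrt{6n}\,\mu_l$.

If $Y\le n/2$, the first bound in (9) yields $t\le(\gamma/\sqrt n)(1+2Y/n)$. If $Y>n/2$, we use the second bound. Substituting into (8),
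$$1-\varepsilon\le\frac\gamma{\sqrt n}\Big(2+\frac{4\sqrt{6n}}n\Big)+2\gamma ne^{-n/8}=\frac\gamma n\Big(2\sqrt n+4\sqrt6+2n^2e^{-n/8}\Big).$$
Since $4\sqrt6<10$, we obtain $\gamma\ge\ell(n)$ for a sufficiently large $\alpha$ that depends only on $n$. As $2n^2e^{-n/8}<70$, we have $\ell(n)\ge n/(2\sqrt n+80)\ge\sqrt n/2-20$. The upper bound on $\rho$ is Theorem 2.

*Polynomially many inputs.* Take for $\mathcal S$ the Kerdock code of length $n$. It has $n^2$ words and minimum distance $(n-\sqrt n)/2$, and it is a union of cosets of the first-order Reed–Muller code (MacWilliams and Sloane, 1977, Ch. 15). Each coset consists of an orthogonal basis and its negative, so the moment conditions hold.

By Lemma 4(a), for each $l$, at most one word has $y(\sigma)<(n-\sqrt n)/2$. Apply the second bound in (9) to that word and the first bound to all others. This gives
$$1-\varepsilon\le\gamma\Big(\frac4{\sqrt n-1}+\frac2n\Big).$$
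The bracket is strictly less than $4/(\sqrt n-2)$, which proves the claim for large $\alpha$. ∎

For the first plant and any disturbance set $\lambda\mathcal W$ with $1/\ell(n)<\lambda<1$, the constraints (2) are thus strictly feasible from $x_0=0$. Nevertheless, no Riccati response satisfies them, whatever the nominal trajectory, weight update or number of iterations.

**Remark 3.3.** For the unit $\ell_p$-ball with $2\le p\le\infty$, we have $h_{\mathcal W}(e_l)=1$, $h_{\mathcal W}\ge n^{-1/p}\|\cdot\|_1$ and $d(\mathcal W)\le n^{1/2-1/p}$. The same plant and Theorem 2 therefore give $\rho(\mathcal W)=\frac12n^{1/2-1/p}+\mathcal O(1)$.

### 3.4 Only ellipsoids are lossless

We now place the actuator directions uniformly in $\mathcal W$.

**Theorem 6.** *$\rho(\mathcal W)=1$ if and only if $\mathcal W$ is an ellipsoid.*

*Proof.* For an ellipsoid, apply Theorem 2 with $d=1$. Conversely, suppose $\rho(\mathcal W)=1$.

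Let $a$ be uniformly distributed on $\mathcal W$. The gradient $J(a)=\nabla\|a\|_{\mathcal W}$ exists almost everywhere, with $h_{\mathcal W}(J(a))=1$ and $a^\top J(a)=\|a\|_{\mathcal W}$. Integration by parts against the compactly supported Lipschitz function $\max\{1-\|a\|_{\mathcal W},0\}$ gives
$$\mathbb E[aJ(a)^\top]=\kappa I,\qquad\kappa:=\mathbb E[1-\|a\|_{\mathcal W}]>0.$$
Taking the trace, $\mathbb E\|a\|_{\mathcal W}=n\kappa$.

By the strong law of large numbers, there are nonzero points $a_1,a_2,\ldots\in\mathcal W$ at which $J$ exists, whose empirical measures converge weakly to the uniform measure, and for which
$$C_m:=\frac1{m\kappa}\sum_{i\le m}a_iJ(a_i)^\top\to I.$$
For large $m$, put $c_m=\max_{i\le m}h_{\mathcal W}(C_m^{-\top}J(a_i))$, so that $c_m\to1$. Then $r_i^\star=C_m^{-\top}J(a_i)/c_m$ and $p_i=c_m/(m\kappa)$ satisfy (5).

Use the plants (6) with $\alpha=m$. Since $\rho(\mathcal W)=1$, they have Riccati responses with $\gamma_m\to1$. Let $L_m$ be the matrices from Lemma 3, scaled so that $\|L_m\|_2=1$. For $L\succeq0$ and $La\ne0$, define
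$$\psi(L,a)=\frac{a^\top La}{h_{\mathcal W}(La)}\in\big[0,\|a\|_{\mathcal W}\big].$$
Taking the trace in (7) yields
$$n-o(1)\le\sum_ip_ia_i^\top r_i\le\frac{\gamma_mc_m}{m\kappa}\sum_{i\le m}\psi(L_m,a_i).\tag{10}$$

Along a subsequence, $L_m\to L\succeq0$ with $L\ne0$. The functions $\psi(L_m,\cdot)$ are bounded by one on $\mathcal W$. They converge uniformly to $\psi(L,\cdot)$ on compact sets that avoid the null set $\ker L$. Passing to the limit in (10) therefore gives $\mathbb E\psi(L,a)\ge n\kappa=\mathbb E\|a\|_{\mathcal W}$.

Hence $\psi(L,a)=\|a\|_{\mathcal W}$ almost everywhere on $\mathcal W$, and by homogeneity almost everywhere on $\mathbb R^n$. At such points, $La/h_{\mathcal W}(La)$ is a subgradient of the gauge. Thus
$$\nabla\log\|a\|_{\mathcal W}=\frac{La}{a^\top La}=\nabla\log\sqrt{a^\top La}\quad\text{almost everywhere.}$$
Both logarithms are locally Lipschitz on $\mathbb R^n\setminus\ker L$. On each connected component of this set, $\|a\|_{\mathcal W}$ is therefore a constant multiple of $\sqrt{a^\top La}$.

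By continuity, a nonzero vector in $\ker L$ would have gauge zero, which is impossible. So $L\succ0$. Since $\mathbb R^n\setminus\{0\}$ is connected, $\mathcal W$ is an ellipsoid. ∎

### 3.5 Scalability

For a box, the loss can be reduced by running more recursions. Partition the disturbance coordinates into groups, and give the columns of $\Phi$ in each group their own weights in (3).

**Corollary 7.** *Let $\mathcal W=[-1,1]^n$, and fix the partition independently of the plant. If its largest group has $q$ elements, the loss lies between $\sqrt q/2-20$ and $(\sqrt q+1)/2$.*

*Proof.* The support function is a sum over the groups. The proof of Theorem 2 does not require $E_j$ to be square, so it applies to each group. The lower bound is trivial for $q=1$. Otherwise, place the plant of Theorem 5 on the largest group, and let all other coordinates follow $x_{k+1,l}=w_{k,l}$. ∎

Within this scheme, $nN$ recursions remove the loss, and a bounded loss requires $\Omega(nN)$ of them. With dense recursions, the cost per iteration then grows by a factor of order $n$.

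For general polytopes, there is also an obstacle that does not depend on the solver. A *triple system* of size $s$ has $s$ variables, each restricted to a closed subinterval of $[-1,1]$. It has at most $s$ equations $\xi_a+\xi_b=\xi_c$, and each variable occurs at most three times in them.

This is a normal form for sparse linear feasibility. Consider $F\xi\le f$, $\|\xi\|_\infty\le1$, where $F$ has $s_0$ nonzero integer entries of magnitude at most $U$. Form the products by repeated doubling, add one term at a time, copy variables through $\xi+0=\xi'$, and rescale. The result is a triple system of size $\mathcal O(s_0\log2U)$. Such reductions, and their use as evidence of hardness, are due to Itai (1978), Kyng and Zhang (2017) and Ding et al. (2022).

**Theorem 8.** *From a triple system of size $s\ge2$, one can construct in $s\log^{\mathcal O(1)}s$ operations an instance with the following properties.*

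- *The horizon is $N=2$, and there are $\mathcal O(\sqrt s\log s)$ states, inputs and constraints.*
- *The set $\mathcal W$ depends only on $s$ and is given as the convex hull of $\mathcal O(\sqrt s\log s)$ points.*
- *The constraints (2) are feasible if and only if the triple system is.*
- *From a controller that violates (2) by at most $\varepsilon$, one can read off a point that violates the triple system by $\mathcal O(\varepsilon\log s)$.*

*Proof.* Let $\nu=\mathcal O(\sqrt s)$ be a power of two with $\nu\lfloor\nu/3\rfloor\ge s$. The network of Beneš (1965) is a graph with $\mathcal O(\nu\log\nu)$ vertices and edges and two disjoint terminal sets $V_1,V_2$ of size $\nu$. Every bijection $V_1\to V_2$ is realized by vertex-disjoint paths of length $\mathcal O(\log\nu)$, which can be found in $\mathcal O(\nu\log\nu)$ operations. Let $V$ be its vertex set. We store the unknowns in a matrix $K\in\mathbb R^{V\times V}$.

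Choose $\lfloor\nu/3\rfloor$ disjoint triples in $V_1$. Let $\mathcal F\subset\mathbb R^V$ consist of

- all unit vectors,
- the difference $e_a-e_b$ for each edge $\{a,b\}$,
- the vectors $e_a-e_b$, $e_b-e_c$ and $e_a+e_b-e_c$ for each triple $(a,b,c)$.

*Layout.* Give each variable a triple of cells in one column of the block $V_1\times V_1$. Require these cells to be equal, and require the first to lie in the variable's interval. Give each equation a triple of cells in one column of $V_1\times V_2$, and impose the equation there. Match each equation cell with its own copy of the appropriate variable, and extend this matching to a bijection between the two blocks.

*Routing.* The bijection defines a $\nu$-regular bipartite multigraph between source and target columns. Repeated Euler splitting decomposes it into $\nu$ perfect matchings, which we label by $V_2$. A cell with label $b$ is routed in three stages: within its column to row $b$, within that row to its target column, and within that column to its target row.

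In each row or column involved, these requests form a bijection between $V_1$ and $V_2$, so the network provides disjoint paths. The middle stages meet the columns in $V_1\cup V_2$ only at their endpoints. Hence the complete routes are disjoint. Require consecutive cells to be equal along every route that ends in an equation cell.

All requirements now have the form
$$|(f^\top K-c_f^\top)f'|\le\beta_{f,f'},\qquad f,f'\in\mathcal F.\tag{11}$$
Equalities have $\beta_{f,f'}=0$, and intervals have $\beta_{f,f'}\le1$. The offsets $c_f$ hold the interval centers. They are nonzero only for $f=e_a$ with $a\in V_1$, and no equality uses these $f$. Set $\beta_{f,f'}=9$ for all unused pairs.

A solution of the triple system, copied along the routes and extended by zero, satisfies (11), since all entries of $K$ then lie in $[-1,1]$. Conversely, if $K$ violates (11) by at most $\varepsilon$, the variable cells violate the triple system by $\mathcal O(\varepsilon\log s)$.

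*Realization.* Take $x=(x',x'')\in\mathbb R^V\times\mathbb R^{\mathcal F}$, $u\in\mathbb R^V$, $x_0=0$ and $x_{k+1}=w_k$. With independent signs, let
$$\mathcal W=\operatorname{conv}\{(\pm f',\pm e_{f'}):f'\in\mathcal F\}.$$
For each $f\in\mathcal F$ and both signs, impose
$$\Big|f^\top u_1-c_f^\top x_1'\pm\sum_{f'}(9-\beta_{f,f'})\,x''_{1,f'}\Big|\le9.$$
For $u_1=v_1+Kw_0'+K''w_0''$, condition (2) becomes
$$|f^\top v_1|+|f^\top K''e_{f'}|+|(f^\top K-c_f^\top)f'|\le\beta_{f,f'}\quad\text{for all }f,f'.$$
This implies (11), with no larger violation, and it equals (11) when $v_1=0$ and $K''=0$. The instance has $\mathcal O(s\log^2s)$ entries, and the routing takes $\mathcal O(s\log s)$ operations. ∎

**Remark 3.4.** Suppose a solver handles these instances to tolerance $\varepsilon$ in $n^c\log^{\mathcal O(1)}(n/\varepsilon)$ operations. It then solves triple systems in $s^{c/2}\log^{\mathcal O(1)}(s/\varepsilon)$ operations. Any $c<4$ would thus give a subquadratic high-accuracy algorithm for general sparse linear programs, and we know of none. This barrier is conditional.

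If $\mathcal W$ is replaced by a ball, the same constraints are $\mathcal O(n)$ second-order cones. The barrier Hessian in the gain is then a Kronecker product plus $\mathcal O(n)$ rank-one terms with Kronecker factors. The Woodbury identity gives Newton steps in $\mathcal O(n^3)$ operations, so standard path following has $c=3.5$.

## 4. Numerical example

The loss already appears in a problem that can be solved by hand, based on the convex-hull phenomenon of Klee and Garkavi. Let $n=3$, $N=2$, $x_0=0$ and $\mathcal W=[-1,1]^3$, with identity matrices in $H_0$. Consider the single-input system
$$x_{k+1}=(I-\mathbf 1\mathbf 1^\top)x_k+\mathbf 1u_k+w_k,\qquad\|x_2\|_\infty\le2.2.$$
Write the feedback as $u_1=v_1+(\mathbf 1-\theta)^\top w_0$. The tightening of the $l$-th terminal coordinate is $\|e_l-\theta\|_1+1$. The choice $\theta=0$ gives the value $2$, so the problem is strictly feasible.

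A Riccati response minimizes $\|\mathbf 1-\theta\|_2^2+\sum_lq_l\|e_l-\theta\|_2^2$ for some $q_l\ge1$. Hence
$$\theta=\frac{\mathbf 1+q}{1+\mathbf 1^\top q},\qquad0<\theta_l<1,\qquad\mathbf 1^\top\theta>1.$$
For the smallest entry $\theta_l$, the tightening is
$$2+\mathbf 1^\top\theta-2\theta_l\ge2+\tfrac13\mathbf 1^\top\theta>\tfrac73.$$
Every choice of weights is therefore infeasible.

## 5. Conclusion

Among symmetric convex bodies, the weighted Riccati recursions of fast-SLS are lossless for all plants precisely when the disturbance set is an ellipsoid. For a box, their worst-case loss is $\sqrt n/2+\mathcal O(1)$. The best weights thus improve the guarantee of an enclosing ball by a factor that tends to two. For vertex-described polytopes, a high-accuracy solver with exponent below four in the state dimension would give a subquadratic algorithm for sparse linear programming.

The plants in Theorem 5 are strongly unstable and over-actuated, and the worst case with $\mathcal O(n)$ inputs remains open. It is also open whether the weights of Theorem 2 can be computed efficiently, and whether $\rho(\mathcal W)$ is of order $d(\mathcal W)$ for every $\mathcal W$.

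## References

- Anderson, J., Doyle, J.C., Low, S.H., and Matni, N. (2019). System level synthesis. *Annual Reviews in Control*, 47.
- Beneš, V.E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.
- Boyd, S. and Barratt, C. (1991). *Linear Controller Design: Limits of Performance*. Prentice Hall.
- Chen, S., Preciado, V.M., Morari, M., and Matni, N. (2024). Robust model predictive control with polytopic model uncertainty through system level synthesis. *Automatica*, 162.
- Ding, M., Kyng, R., and Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*.
- Durham, W.C. (1993). Constrained control allocation. *J. Guidance, Control, and Dynamics*, 16.
- Fang, J. and Chou, G. (2026). Safe large-scale robust nonlinear MPC in milliseconds via reachability-constrained system level synthesis on the GPU. arXiv:2604.07644.
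- Garkavi, A.L. (1964). On the Chebyshev center and convex hull of a set. *Uspekhi Mat. Nauk*, 19.
- Goranci, G., Henzinger, M., Räcke, H., Sachdeva, S., and Sricharan, A.R. (2024). Electrical flows for polylogarithmic competitive oblivious routing. *ITCS*.
- Goulart, P.J., Kerrigan, E.C., and Maciejowski, J.M. (2006). Optimization over state feedback policies for robust control with constraints. *Automatica*, 42.
- Goulart, P.J., Kerrigan, E.C., and Ralph, D. (2008). Efficient robust optimization for robust control with constraints. *Mathematical Programming*, 114.
- Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115.
- Itai, A. (1978). Two-commodity flow. *J. ACM*, 25.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*.
- Klee, V. (1960). Circumspheres and inner products. *Mathematica Scandinavica*, 8.
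- Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. *FOCS*.
- Leeman, A.P., Köhler, J., Messerer, F., Lahr, A., Diehl, M., and Zeilinger, M.N. (2024). Fast system level synthesis: Robust model predictive control using Riccati recursions. arXiv:2401.13762.
- MacWilliams, F.J. and Sloane, N.J.A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- Sieber, J., Didier, A., and Zeilinger, M.N. (2024). Computationally efficient system level tube-MPC for uncertain systems. arXiv:2406.12573.
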